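# Federated Sketch Linear Bandits with a Dimension-Free Number of Communication Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

For federated contextual linear bandits with $M$ agents in dimension $d$, the best known asynchronous algorithms use $\widetilde O(dM^2)$ communication rounds. The FSCLB algorithm of Yang, Xie, Liu and Lian shortens each message with a sketch of size $l$, but it needs the same number of rounds and its regret still depends on $d$. We present Federated Weighted Sketching (FedWS), which removes $d$ from both quantities. Against an adaptive environment, FedWS has regret $\widetilde O((\sqrt l+\sqrt{\varepsilon_l})\sqrt{lT}+Ml)$, where $\varepsilon_l$ measures the spectral tail, and it communicates $\widetilde O(M^2)$ times. Compared with FSCLB, the number of transmitted scalars falls from $\widetilde O(ld^2M^2)$ to $\widetilde O(M(M+l)d)$, and the amortized update time falls from $O(l^2d)$ to $\widetilde O(ld)$. Against an oblivious environment, $\widetilde O(M\min\{M,l\})$ rounds and $\widetilde O(Mld)$ scalars suffice. We prove that both round counts are optimal up to logarithmic factors, the first among deterministic algorithms and the second among all algorithms. In these two settings, this closes the gap between $\widetilde\Omega(M)$ and $\widetilde O(dM^2)$ left by He, Wang, Min and Gu.

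## 1 Introduction

In a contextual linear bandit, a learner repeatedly chooses a vector in $\mathbb R^d$ and observes a noisy linear function of it. Over $T$ rounds, the minimax regret is $\widetilde\Theta(d\sqrt T)$ [1, 2].

In the federated version, the rounds are divided among $M$ agents who can talk only to a server. FedLinUCB [3] retains the single-agent regret under an arbitrary activation order. It uses $\widetilde O(dM^2)$ communication rounds, which we call *exchanges*, and each carries $O(d^2)$ scalars. The accompanying lower bound is only $\Omega(M/\log(T/M))$ exchanges.

FSCLB [4] reduces the size of an exchange to $O(ld)$ by sketching the covariance matrix at the agents and again at the server. It still makes $\widetilde O(dM^2)$ exchanges, and its regret bound is $\widetilde O(\sqrt{ldT})$ even when the sketch is exact.

Three obstacles stand in the way of better bounds. An agent that acts only on downloaded data must communicate whenever it learns much about a single direction, which makes the number of exchanges grow with the dimension. Sending a whole sketch in every exchange is wasteful, but omitting part of it biases the estimate. Finally, a ridge parameter below the sketch error lets the ambient dimension enter the analysis. Our contributions address these points.

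**Algorithmic framework.**

1) *Fewer exchanges with local weighting.* When $l>M$, an agent counts each unreported observation $M$ times. The squared confidence widths then have the same sum as for a centralized learner, up to logarithmic factors. Communication is needed only to control the amplified noise.

2) *Shorter messages with residual correction.* An agent uploads only those directions that are large relative to the shared covariance matrix. It keeps the rest and subtracts their predicted contribution from the reward vector. The server returns only the new rows of an append-only dictionary.

3) *Dimension-free regret with an adaptive ridge.* The server doubles the ridge parameter until it covers the sketch error and the log-determinant is $\widetilde O(l)$. No knowledge of the spectrum is required.

**Theoretical analysis.** Theorem 5.1 improves all four guarantees in the main theorem of [4]: regret, exchanges, computation and total communication. It is new even without sketching. Taking $l=d+1$ gives the regret of FedLinUCB with $\widetilde O(M^2)$ exchanges and $\widetilde O(Md^2+M^2d)$ scalars. Theorem 5.2 gives matching lower bounds on exchanges. For deterministic algorithms and arms of rank $k$, the two theorems show that the optimal regret with $N$ exchanges is $\widetilde\Theta(kM\sqrt{T/N})$ for $M\le N\le M^2$ and large $T$.

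**Table 1: Summary of results, up to logarithmic factors.**

| | Regret | Exchanges | Total scalars | Update time |
|---|---|---|---|---|
| FedLinUCB [3] | $d\sqrt T$ | $dM^2$ | $d^3M^2$ | $d^2$ |
| FSCLB [4] | $(\sqrt d+\sqrt{M\varepsilon_l})\sqrt{lT}$ | $dM^2$ | $ld^2M^2$ | $l^2d$ |
| **FedWS**, adaptive | $(\sqrt l+\sqrt{\varepsilon_l})\sqrt{lT}$ | $M^2$ | $M(M+l)d$ | $ld$ |
| **FedWS**, oblivious | $(\sqrt l+\sqrt{\varepsilon_l})\sqrt{lT}$ | $M\min\{M,l\}$ | $Mld$ | $ld$ |

The regret column omits an additive term, which is $Md$ in [3, 4] and $Ml$ here. Update times are amortized and exclude work done in exchanges; for FedLinUCB we assume rank-one updates. For FSCLB we list the regret stated in its abstract, which is no larger than the bound in its Theorem 5.1.

## 2 Related Work

**Federated bandits.** Communication-efficient algorithms are known for a fixed arm set [5, 6] and for stochastic contexts [7], and [6, 7] also give lower bounds in bits. Amani et al. [7] ask for optimal algorithms and lower bounds under adversarial contexts, the case studied here.

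**Federated contextual linear bandits.** The synchronous algorithm DisLinUCB [5] uses $\widetilde O(dM^{3/2})$ exchanges and $\widetilde O(d^3M^{3/2})$ scalars. The asynchronous algorithms of [3, 8, 9] use $\widetilde O(dM^2)$ exchanges. The Nyström methods of [10, 11] have communication cost quadratic in $M$ and cubic in the information gain. Our trigger, like that of [10], accumulates confidence widths. One case of our noise analysis uses the decomposition of [3] into global noise minus unreported noise. Our adaptive lower bound is inspired by Aspnes's argument [21] that a scheduler can bias a shared coin by suspending processes.

**Sketch bandits.** Frequent Directions (FD) [12] entered linear bandits through SOFUL [13]. Chen et al. [14] added the discarded mass to the ridge and obtained regret $\widetilde O((\sqrt{l+d\log(1+\varepsilon_l)}+\sqrt{\varepsilon_l})\sqrt{lT})$. Our bound removes its dependence on $d$ already for $M=1$. Heavy spectral tails have been treated by growing the sketch [15] or clustering a finite arm set [16], and dimension-free FD bounds are known in online convex optimization [17].

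From [4] we take the second sketch at the server and the forwarding of truncation values. Uploading only large singular directions comes from distributed matrix tracking [18]. The threshold there is a fraction of the squared Frobenius norm, whereas ours is relative to the shared matrix. Retaining the remainder is a form of error feedback [19], and evaluating it at an old estimate resembles incremental aggregated gradients [20].

## 3 Preliminaries

### 3.1 Notation and Definition

We write $\|x\|_A=\sqrt{x^\top Ax}$. The $i$-th largest singular value of $B$ is $\sigma_i(B)$, taken to be zero beyond the rank. For $A\succ0$ and $P\succeq0$, let
$$\Psi(A,P)=\ln\det(A+P)-\ln\det A .$$
The *Gram matrix* of $B$ is $B^\top B$. The notation $\widetilde O$ hides logarithmic factors and treats $R,L,S,\lambda$ as constants.

### 3.2 Problem Setting

**Federated contextual bandits.** In round $t\in[T]$, the environment activates an agent $m_t\in[M]$ and offers it a compact set $D_t\subset\mathbb R^d$. The agent plays $x_t\in D_t$ and observes $r_t=\langle x_t,\theta^*\rangle+\eta_t$. Let $\mathcal F_t$ contain everything up to and including the choice of $x_t$. We make the standard assumptions of [1, 3].

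**Assumption 3.1.** $\mathbb E[e^{u\eta_t}\mid\mathcal F_t]\le e^{R^2u^2/2}$ for all real $u$.

**Assumption 3.2.** $\|\theta^*\|_2\le S$, and $\|x\|_2\le L$ for every offered arm $x$.

Performance is measured by
$$\mathrm{Regret}(T)=\sum_{t=1}^T\max_{x\in D_t}\langle x-x_t,\theta^*\rangle .$$

By default the environment is *adaptive*: it may choose $(m_t,D_t)$ using $\theta^*$, the history and its own coins. It is *oblivious* if all $(m_t,D_t)$ are fixed in advance and $\eta_t=f_t(x_t,\omega_t)$, where the $\omega_t$ are independent and each $f_t(x,\omega_t)$ is $R$-sub-Gaussian.

**Communication model.** At the end of a round, the active agent may start one exchange, consisting of an upload and a reply. No other agent takes part. The values $M$ and $T$ are known, but there is no shared clock: every party acts on its own observations and the messages it has received. We write $N(T)$ for the number of exchanges and $\mathrm{Com}(T)$ for the number of scalars sent in both directions.

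**Sketch.** Let $X_t$ have rows $x_1^\top,\dots,x_t^\top$. For a sketch size $2\le l\le d+1$ and a base ridge $\lambda>0$, define
$$\varepsilon_l=\min_{0\le k<l}\frac{\sum_{i>k}\sigma_i^2(X_T)}{\lambda(l-k)} .$$
Thus $\lambda\varepsilon_l$ is the FD error bound of [12], and it vanishes when $\operatorname{rank}X_T<l$. The formula displayed in [4] sums over $i\ge d-k$. Read literally, it would vanish for every singular covariance matrix, so we use the indexing for which the FD guarantee holds.

## 4 Algorithm

FedWS takes $l$, $\lambda$, a failure probability $\delta\in(0,1)$ and a threshold $\kappa\in(0,l]$. Set
$$\iota=\ln\frac{16MT(1+MTL^2/\lambda)}{\delta},\qquad w=\begin{cases}M,&\kappa>1,\\0,&\kappa\le1,\end{cases}$$
$$\gamma=6R(\sqrt l+\sqrt{M\kappa})\sqrt\iota,\qquad \beta(\mu)=2\gamma+2S\sqrt\mu. \tag{1}$$

A *buffer* is a matrix with fewer than $2l$ rows. Two operations modify it.

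- **Insert$(B,x)$** appends the row $x^\top$. If $B$ now has $2l$ rows, it performs an FD *shrink*. With $s=\sigma_l^2(B)$ and right singular vectors $v_i$, it replaces $B$ by the rows $\sqrt{\sigma_i^2(B)-s}\,v_i^\top$ for which $\sigma_i^2(B)>s$, and returns $s$. Otherwise it returns $0$.
- **Split$(B,A,\tau)$** computes $BA^{-1}B^\top=U\operatorname{diag}(g_i)U^\top$ with $U$ orthogonal. It returns the rows of $U^\top B$ with $g_i>\tau$. The remaining rows become the new $B$.

**Algorithm 1: Federated Weighted Sketching**

Each agent stores a dictionary $Z$, a ridge $\mu$ and an estimate $\hat\theta$ from its last download, and writes $A=\mu I+Z^\top Z$. It also stores a buffer $B$, a vector $q$ and counters $c,\rho^{loc}$. Initially $\mu=\lambda$ and everything else is empty or zero. In round $t$, agent $m_t$ does the following.

1. Set $W_t=A+wB^\top B$ and $\tilde\theta_t=W_t^{-1}(A\hat\theta+wq)$.
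2. Play $x_t\in\arg\max_{x\in D_t}\{\langle x,\tilde\theta_t\rangle+2\beta(\mu)\|x\|_{W_t^{-1}}\}$, with a fixed tie-breaking rule, and observe $r_t$.
3. Add $c_t:=\ln(1+M\|x_t\|^2_{W_t^{-1}})$ to $c$.
4. Add Insert$(B,x_t)$ to $\rho^{loc}$, and add $r_tx_t$ to $q$.
5. If $c<\kappa$ and $M\rho^{loc}\le\mu$, end the round.
6. Set $Y\leftarrow$ Split$(B,A,1/(2M))$.
7. Upload $Y$, $v=q-B^\top B\hat\theta$ and $\rho^{loc}$. Set $q\leftarrow B^\top B\hat\theta$ and $c,\rho^{loc}\leftarrow0$.
8. Update $(Z,\mu,\hat\theta)$ from the reply of Algorithm 2.

**Algorithm 2: Server Update**

The server stores its own $Z$ and $\mu$, a buffer $B_0$, a vector $b$ and a counter $\rho$, initialized in the same way. On receiving $(Y,v,\rho^{loc})$, it does the following.

1. Add $v$ to $b$ and $\rho^{loc}$ to $\rho$.
2. For each row $z^\top$ of $Y$, add Insert$(B_0,z)$ to $\rho$.
3. Append Split$(B_0,\mu I+Z^\top Z,1)$ to $Z$.
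4. While $\rho>\mu$ or $\Psi(\mu I,Z^\top Z)>l\iota$, double $\mu$.
5. Set $\hat\theta=(\mu I+Z^\top Z+B_0^\top B_0)^{-1}b$.
6. Return $\hat\theta$, $\mu$ and the rows of $Z$ that this agent has not yet received.

### 4.1 Local Weighting and Data Upload

The increments $c_t$ sum to $\widetilde O(Ml)$ for every $\kappa$, so there are $\widetilde O(Ml/\kappa)$ exchanges. Delayed reporting costs only the additive term $\sqrt{M\kappa}$ in (1). The choice $\kappa=l/M$ makes this term equal to $\sqrt l$, and $l$ then cancels from the number of exchanges.

**Remark 4.1.** When $w=M$, agents change their policy between exchanges, so $N(T)$ is not the switching cost. If few policy switches are also wanted, one can take $\kappa=\min\{1,l/M\}$. This gives $\widetilde O(M(M+l))$ switches and exchanges, with the same orders of regret and total communication.

### 4.2 Residual Correction and Adaptive Ridge

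After line 6, the retained Gram matrix $F=B^\top B$ satisfies $F\preceq A/(2M)$. The server does not see $F$. Line 7 therefore removes $F\hat\theta$ from the reward vector, leaving the error $F(\theta^*-\hat\theta)$. Summed over agents, these errors amount to at most half the confidence radius, which permits an induction over exchanges.

The mass lost in shrinks is covered by the ridge. All shrinks together subtract at most $\lambda\varepsilon_l$ in any direction, however many exchanges occur. This yields the following confidence bound.

**Lemma 4.1.** With probability at least $1-\delta$, in every round $t$,
$$\|\tilde\theta_t-\theta^*\|_{W_t}\le2\beta(\mu),$$
where $\mu$ is the ridge held by agent $m_t$. If the environment is oblivious and $\kappa\le1$, this also holds when the algorithm is run with $\gamma=6R\sqrt{l\iota}$.

### 4.3 Computation and Communication

Apart from matrix rows, an exchange carries two vectors and two numbers. Over the whole run, agents upload $\widetilde O(Ml)$ rows and the dictionary grows to $\widetilde O(l)$ rows. Every matrix that must be inverted is therefore a multiple of the identity plus a term of rank $\widetilde O(l)$, so the Woodbury identity applies. We count exact arithmetic operations and charge $O(n^2d)$ for the SVD of an $n\times d$ matrix.

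## 5 Regret Analysis

**Theorem 5.1.** Let $J=1+\log_2(1+2\varepsilon_l)$. With probability at least $1-\delta$, FedWS satisfies
$$\mathrm{Regret}(T)\le83\Big(\gamma+S\sqrt{\lambda(1+2\varepsilon_l)}\Big)\sqrt{Jl\iota T}+212\,LS\,JMl\iota .$$
On every run,
$$N(T)\le\frac{74JMl\iota}{\kappa},\qquad \mathrm{Com}(T)\le64JMl\iota d+2(d+1)N(T).$$
The total computation is $\widetilde O(ldT+l^2dN(T))$, plus $\widetilde O(ld)$ for each arm scored. If the environment is oblivious and $\kappa\le1$, all of this also holds with $\gamma=6R\sqrt{l\iota}$.

The adaptive row of Table 1 follows with $\kappa=l/M$. The oblivious row follows with $\kappa=l/M$ when $l>M$, and with $\kappa=1$ and the smaller $\gamma$ otherwise.

The next theorem allows messages of unlimited size.

**Theorem 5.2.** Let $R=L=S=1$, $1\le k\le d$, $N>0$ and $T\ge144(N+M)(M^2+k^2)$. Suppose an algorithm makes at most $N$ exchanges in expectation on every instance whose arms lie in $\operatorname{span}(e_1,\dots,e_k)$. Then one such instance gives
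$$\mathbb E\,\mathrm{Regret}(T)\ge\frac{kM}{400}\sqrt{\frac{T}{N+M}}$$
in each of the following cases.

- **(a)** $N\le Mk/8$. The algorithm may be randomized, and the instance is oblivious.
- **(b)** The algorithm is deterministic, and $N$ is arbitrary.

In particular, to guarantee expected regret $\Gamma k\sqrt T$, a deterministic algorithm needs $N+M\ge M^2/(400\Gamma)^2$. Any algorithm needs $N+M\ge\min\{Mk/8,\,M^2/(400\Gamma)^2\}$, even in oblivious environments.

These instances have $\varepsilon_l=0$ for $l=k+1$. For polylogarithmic $\Gamma$, the bounds therefore match both exchange counts of FedWS. Varying $\kappa$ over $[l/M,l]$ in Theorem 5.1 matches the whole curve $kM\sqrt{T/N}$, up to logarithmic factors in the regret and in $N$.

**Remark 5.1.** The tail term is also necessary in a bound independent of $d$. Take $d\ge2T$, no noise, $D_t=\{ae_1,\dots,ae_d\}$ with $0<a\le1$, and $\theta^*$ a uniformly random basis vector. With probability at least $1/2$, the best arm is never played. The expected regret is thus at least $aT/2=\frac12\sqrt{\lambda\bar\varepsilon lT}$, where $\bar\varepsilon=a^2T/(\lambda l)$ bounds $\varepsilon_l$ on every run.

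All proofs are in the Appendix.

## 6 Conclusion

The number of exchanges needed in asynchronous linear bandits does not have to grow with the dimension. FedWS makes $\widetilde O(M^2)$ exchanges, its regret depends on the arms only through $l$ and the spectral tail, and its total communication is linear in $d$. The results are theoretical, and we report no experiments.

Two questions remain open. For randomized algorithms against adaptive environments with $M>l$, our bounds place the optimal number of exchanges between $\widetilde\Omega(Ml)$ and $\widetilde O(M^2)$. We also do not know whether the total communication is optimal in a model that counts bits.

## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[2] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[3] J. He, T. Wang, Y. Min, Q. Gu. A simple and provably efficient algorithm for asynchronous federated contextual linear bandits. NeurIPS, 2022.

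[4] H. Yang, H. Xie, X. Liu, D. Lian. Scaling federated linear contextual bandits via sketching. arXiv:2605.00500, 2026.

[5] Y. Wang, J. Hu, X. Chen, L. Wang. Distributed bandit learning: near-optimal regret with efficient communication. ICLR, 2020.

[6] S. Salgia, Q. Zhao. Distributed linear bandits under communication constraints. ICML, 2023.

[7] S. Amani, T. Lattimore, A. György, L. F. Yang. Distributed contextual linear bandits with minimax optimal communication cost. ICML, 2023.

[8] C. Li, H. Wang. Asynchronous upper confidence bound algorithms for federated linear bandits. AISTATS, 2022.

[9] L. Fan, R. Zhou, C. Tian, C. Shen. Federated linear bandits with finite adversarial actions. NeurIPS, 2023.

[10] C. Li, H. Wang, M. Wang, H. Wang. Communication efficient distributed learning for kernelized contextual bandits. NeurIPS, 2022.

[11] C. Li, H. Wang, M. Wang, H. Wang. Learning kernelized contextual bandits in a distributed and asynchronous environment. ICLR, 2023.

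[12] M. Ghashami, E. Liberty, J. M. Phillips, D. P. Woodruff. Frequent Directions: simple and deterministic matrix sketching. SIAM J. Comput., 2016.

[13] I. Kuzborskij, L. Cella, N. Cesa-Bianchi. Efficient linear bandits through matrix sketching. AISTATS, 2019.

[14] C. Chen, L. Luo, W. Zhang, Y. Yu, Y. Lian. Efficient and robust high-dimensional linear contextual bandits. IJCAI, 2020.

[15] D. Wen, H. Yin, X. Zhang, P. Zhao, L. Zhang, Z. Wei. Revisiting matrix sketching in linear bandits: achieving sublinear regret via dyadic block sketching. ICLR, 2026.

[16] H. Yang, H. Xie, D. Lian. Efficient linear bandits via cluster-aware sketching. arXiv:2609.27594, 2026.

[17] S. Yang, Y. Wan, P. Li, Y. Wang, X. Zhang, Z. Wei, L. Zhang. Dimension-free adaptive subgradient methods with Frequent Directions. ICML, 2025.

[18] M. Ghashami, J. M. Phillips, F. Li. Continuous matrix approximation on distributed data. PVLDB, 2014.

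[19] S. U. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. NeurIPS, 2018.

[20] D. Blatt, A. O. Hero, H. Gauchman. A convergent incremental gradient method with a constant step size. SIAM J. Optim., 2007.

[21] J. Aspnes. Lower bounds for distributed coin-flipping and randomized consensus. J. ACM, 1998.

## A Appendix

### A.1 Notation in Proof

We use $l\ge2$ and $\iota\ge\ln16>2.7$ throughout.

Number the exchanges in time order. The quantities $Z_j,\mu_j,\rho_j,b_j,\hat\theta_j$ are the server's values after exchange $j$, with $j=0$ for the initial state and $\hat\theta_0=0$. The matrices $A_j=\mu_jI+Z_j^\top Z_j$ are nondecreasing in $j$. Let $p(j)$ be the previous exchange of the agent making exchange $j$, or $0$ if there is none.

*Block $j$* consists of that agent's rounds after exchange $p(j)$, up to and including the round of exchange $j$. An agent's *open block* consists of its rounds since its latest exchange. Define
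$$\Sigma_j=\sum_{t\in\text{block }j}x_tx_t^\top,\qquad G_j=\sum_{i\le j}\Sigma_i,\qquad y_j=\sum_{i\le j}\ \sum_{t\in\text{block }i}\eta_tx_t .$$
Let $H_j$ be the Gram matrix of the rows uploaded in exchange $j$.

An *epoch* is a maximal interval of indices on which $\mu_j$ is constant. Exchange $j$ is *regular* if $\mu_{p(j)}=\mu_j$.

### A.2 Technical Lemmas

**Lemma A.1** ([1, Theorem 1]). Let $(\mathcal G_s)$ be a filtration. Suppose $z_s\in\mathbb R^d$ is $\mathcal G_s$-measurable, and $\zeta_s$ is $\mathcal G_{s+1}$-measurable and $R$-sub-Gaussian given $\mathcal G_s$. Fix $V\succ0$ and $u>0$, and put $P_n=\sum_{s\le n}z_sz_s^\top$. With probability at least $1-e^{-u}$, for all $n$,
$$\Big\|\sum_{s\le n}\zeta_sz_s\Big\|^2_{(V+P_n)^{-1}}\le R^2\big(\Psi(V,P_n)+2u\big).$$

**Lemma A.2.** Let $A\succ0$, $P\succeq0$ and $u\ge1$.

1. $\Psi(A,P)\le\operatorname{tr}(A^{-1}P)$ and $P\preceq\operatorname{tr}(A^{-1}P)A$.
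2. $\Psi(A/u,P)=\Psi(A,uP)\le u\Psi(A,P)$.
3. If $P\preceq\tau A$, then $\|Pv\|_{A^{-1}}\le\tau\|v\|_A$ for all $v$.
4. $\Psi(A,P)$ is nonincreasing in $A$.
5. If $P_n=\sum_{s\le n}z_sz_s^\top$, then $\Psi(A,P_n)=\sum_{s\le n}\ln(1+\|z_s\|^2_{(A+P_{s-1})^{-1}})$.

*Proof.* Items 1–3 follow by diagonalizing $A^{-1/2}PA^{-1/2}$. Item 4 follows from $\Psi(A,P)=\ln\det(I+P^{1/2}A^{-1}P^{1/2})$. Item 5 is the matrix determinant lemma. ∎

**Lemma A.3.**

1. A shrink returning $s$ decreases $B^\top B$ by a matrix $E$ with $0\preceq E\preceq sI$ and $ls\le\operatorname{tr}E\le2ls$.
2. Suppose Split$(B,A,\tau)$ returns $n$ rows with Gram matrix $H$ and retains Gram matrix $F$. Then $H+F$ is the original Gram matrix, and for all $u>0$,
$$F\preceq\tau A,\qquad\operatorname{tr}(A^{-1}F)\le2l\tau,\qquad\Psi(A,uH)\ge n\ln(1+u\tau).$$

*Proof.* The eigenvalues of $E$ are $\min\{\sigma_i^2(B),s\}$. At most $2l$ are nonzero, and if $s>0$ at least $l$ equal $s$.

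For Split, $U^\top B$ has the same Gram matrix as $B$. The rows of $U^\top BA^{-1/2}$ are orthogonal with squared norms $g_i$. Hence the nonzero eigenvalues of $A^{-1}H$ are the $g_i>\tau$, and those of $A^{-1}F$ are the remaining nonzero $g_i$. ∎

### A.3 Sketch Error and Covariance Comparison

Consider the moment just after exchange $j$. Let $F_0$ be the Gram matrix of the server's buffer. If the latest exchange of agent $m$ is $i\le j$, let $F_m$ be the Gram matrix it retained in that exchange, and let $\vartheta_m=\hat\theta_{p(i)}$ be the estimate it used in line 7. Set both to zero if the agent has not communicated. Lemma A.3 and monotonicity of $A_j$ give, for $m\in[M]$,
$$F_m\preceq\frac{A_{p(i)}}{2M},\quad\operatorname{tr}(A_j^{-1}F_m)\le\frac lM,\quad F_0\preceq A_j,\quad\operatorname{tr}(A_j^{-1}F_0)\le2l. \tag{2}$$

Let $E_j$ be the total Gram matrix lost in shrinks during blocks $1,\dots,j$ and at the server so far. Then
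$$0\preceq E_j\preceq\rho_jI,\qquad l\rho_j\le\operatorname{tr}E_j\le2l\rho_j,\qquad\rho_j\le\mu_j. \tag{3}$$
Split conserves Gram matrices, and the corrections in line 7 telescope for each agent. Therefore
$$G_j=Z_j^\top Z_j+F_0+\sum_{m=1}^MF_m+E_j,\qquad b_j=G_j\theta^*+y_j-\sum_{m=1}^MF_m\vartheta_m. \tag{4}$$

**Lemma A.4.** Every $\mu_j$ is at most $\lambda(1+2\varepsilon_l)$. Consequently there are at most $J$ epochs, and each agent has at most $J-1$ irregular exchanges.

*Proof.* Let $k$ attain the minimum defining $\varepsilon_l$. By (4), $E_j\preceq X_T^\top X_T$. Computing the trace in an eigenbasis of $X_T^\top X_T$ and using (3) gives
$$l\rho_j\le\operatorname{tr}E_j\le k\rho_j+(l-k)\lambda\varepsilon_l .$$
Hence $\rho_j\le\lambda\varepsilon_l$. This is the argument of [12], applied to all buffers at once.

For $\mu\ge\max\{\lambda,\lambda\varepsilon_l\}$ we also have
$$\Psi(\mu I,Z_j^\top Z_j)\le\Psi(\mu I,X_T^\top X_T)\le k\ln(1+TL^2/\lambda)+(l-k)\le l\iota .$$
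So the server doubles $\mu$ only when $\mu<\lambda\varepsilon_l$. ∎

Since $\varepsilon_l\le TL^2/(\lambda l)$, all ridges lie in a deterministic set $\mathcal M$ of size at most $1+\log_2(1+TL^2/\lambda)$. In particular, $|\mathcal M|e^{-\iota}\le\delta/8$.

**Lemma A.5** (server comparison). For every $j$,
$$A_j\preceq\mu_jI+\sum_{i\le j}H_i\preceq\mu_jI+G_j\preceq4A_j,\qquad\Psi(\mu_jI,G_j)\le3l\iota .$$

*Proof.* The first two inequalities follow from conservation of Gram matrices at the server and at the agents. By (2)–(4), the matrix
$$\mu_jI+G_j-A_j=F_0+\sum_{m=1}^MF_m+E_j$$
is at most $A_j+A_j/2+A_j$. Its product with $A_j^{-1}$ has trace at most $2l+l+2l$. Line 4 of Algorithm 2 and Lemma A.2(1) now give $\Psi(\mu_jI,G_j)\le l\iota+5l\le3l\iota$. ∎

Next consider one agent at a moment between rounds. Let $A,\mu$ be its downloaded values and $W=A+wB^\top B$. Let $\Sigma$ and $y$ be the sums of $x_tx_t^\top$ and $\eta_tx_t$ over its open block. Let $(F,\vartheta)$ be its pair $(F_m,\vartheta_m)$, and let $E$ be the shrink loss in its open block. Between rounds, $c<\kappa$ and $M\rho^{loc}\le\mu$. Thus
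$$B^\top B=F+\Sigma-E,\quad q=F\vartheta+\Sigma\theta^*+y,\quad MF\preceq A/2,\quad 0\preceq ME\preceq\mu I. \tag{5}$$

**Lemma A.6** (local comparison). We have $A+M\Sigma\preceq3W$. If $\kappa>1$, then $\Psi(A,M\Sigma)\le2\kappa$. If $\kappa\le1$, then $M\operatorname{tr}(A^{-1}\Sigma)\le2\kappa$.

*Proof.* Suppose $\kappa>1$. By (5),
$$A+M\Sigma\preceq W+ME\preceq2W,\qquad W\preceq\tfrac32(A+M\Sigma).$$
The second inequality also held before each round of the open block. Lemma A.2(5) and $\ln(1+\frac32z)\le\frac32\ln(1+z)$ therefore give $\Psi(A,M\Sigma)\le\frac32c\le2\kappa$.

Suppose $\kappa\le1$. Then $W=A$ throughout the block, and
$$1+M\operatorname{tr}(A^{-1}\Sigma)\le\prod_t\big(1+M\|x_t\|_{A^{-1}}^2\big)=e^c\le1+2\kappa .$$
Lemma A.2(1) gives $M\Sigma\preceq2A$. ∎

### A.4 Analysis of Communication and Computation

The following lemma shows that stale downloads and the weight $M$ together cost only one factor of $M$.

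**Lemma A.7.** Let $P_j=\Sigma_j$ for all $j$, or $P_j=H_j$ for all $j$. Then
$$\sum_{j\text{ regular}}\Psi(A_{p(j)},MP_j)\le24JMl\iota .$$

*Proof.* Fix an epoch with ridge $\mu$. For $j$ in this epoch, set $\Lambda_j=\mu I+\sum_{i\le j}P_i$ and $\phi_j=\ln\det(\Lambda_j/\mu)$. The sequence $\phi_j$ is nondecreasing and lies in $[0,3l\iota]$ by Lemma A.5.

Let $j$ be regular and $p=p(j)$. Then $p\le j-1$, and both indices lie in the epoch. Since $\Lambda_p\preceq\Lambda_{j-1}$, Lemma A.2(2) gives
$$\Psi(\Lambda_p,MP_j)\le(\phi_{j-1}-\phi_p)+\Psi(\Lambda_{j-1},MP_j)\le(\phi_{j-1}-\phi_p)+M(\phi_j-\phi_{j-1}).$$
For one agent, the intervals $[p(j),j-1]$ are disjoint. The first terms therefore sum to at most $3Ml\iota$ over all agents. The second terms also sum to at most $3Ml\iota$.

Finally, $A_p\succeq\Lambda_p/4$ implies $\Psi(A_p,MP_j)\le4\Psi(\Lambda_p,MP_j)$. Summing over at most $J$ epochs proves the claim. ∎

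**Lemma A.8.** $\sum_{t=1}^Tc_t\le73JMl\iota$.

*Proof.* Apply $A+M\Sigma\preceq3W$ before each round of block $j$. By Lemma A.2(5), the block contributes at most $3\Psi(A_{p(j)},M\Sigma_j)$. Regular blocks thus contribute at most $72JMl\iota$.

At most $MJ$ blocks are irregular or still open at time $T$. Each contributes at most $\kappa+\ln(1+ML^2/\lambda)\le l+\iota\le l\iota$. ∎

**Exchanges.** By Lemma A.8, at most $73JMl\iota/\kappa$ exchanges have $c\ge\kappa$. Every other exchange has $M\rho^{loc}>\mu$. Within an epoch with ridge $\mu$, each regular exchange of this kind adds more than $\mu/M$ to $\rho$. Since $\rho_j\le\mu$, there are at most $M$ of them. Including irregular exchanges,
$$N(T)\le73JMl\iota/\kappa+2MJ\le74JMl\iota/\kappa .$$

**Uploaded rows.** If exchange $j$ uploads $n_j$ rows, then $n_j\ln\frac32\le\Psi(A_{p(j)},MH_j)$ by Lemma A.3. By Lemma A.7, regular exchanges upload at most $60JMl\iota$ rows. Irregular exchanges upload at most $2lMJ\le JMl\iota$ rows.

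**Downloaded rows.** If $\mu_j=\mu_{j-1}$ and exchange $j$ appends $n$ rows to $Z$, then $n\ln2\le\ln\det A_j-\ln\det A_{j-1}$. These differences sum to at most $l\iota$ in each epoch. Fewer than $J$ exchanges change the ridge, and each appends fewer than $2l$ rows. So $Z$ has at most $3Jl\iota$ rows, and each is sent to each agent at most once.

Altogether at most $64JMl\iota$ rows are transmitted. This proves the bound on $\mathrm{Com}(T)$.

**Computation.** We have $W_t=\mu I+\Phi^\top\Phi$, where $\Phi$ has $n=O(Jl\iota)$ rows. The agent maintains the inverse of $\mu I_n+\Phi\Phi^\top$, or of $W_t$ itself when $n>d$. Applying $W_t^{-1}$ to a vector or appending a row then costs $O(nd)$.

A shrink or an exchange, including the rebuilding of inverses, costs $\widetilde O(n^2d)$. Every shrink removes more than $l$ rows, so the agents shrink at most $T/l$ times. The total is $\widetilde O(ldT+l^2dN(T))$.

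### A.5 Proof of Lemma 4.1

**Step 1: unreported noise.** Put $a=\min\{\kappa,1\}/M$. For each $t_0\in[T]$, condition on $\mathcal F_{t_0}$ and let $A$ be the matrix held by agent $m_{t_0}$. Apply Lemma A.1 with $V=aA$, $u=\iota$ and vectors $x_t\mathbf 1\{m_t=m_{t_0}\}$ for $t\ge t_0$. Outside an event of probability $Te^{-\iota}\le\delta/16$, every open block at every time satisfies
$$\|y\|^2_{(aA+\Sigma)^{-1}}\le R^2\big(\Psi(aA,\Sigma)+2\iota\big).$$
In both ranges of $\kappa$, Lemma A.6 gives $aA+\Sigma\preceq3aW$ and $\Psi(aA,\Sigma)\le2\max\{\kappa,1\}$. Hence $\|y\|^2_{W^{-1}}\le9aR^2\iota\max\{\kappa,1\}$, which is
$$M\|y\|_{W^{-1}}\le3R\sqrt{M\kappa\iota}. \tag{6}$$

**Step 2: reported noise.** We show that, outside a further event of probability $\delta/8$,
$$\|y_j\|_{A_j^{-1}}\le\gamma\quad\text{for all }j. \tag{7}$$
The set of reported rounds can depend on their noise, so we treat three cases.

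*Case $\kappa>1$.* The reported rounds always form a set $\{t:t\le n_{m_t}\}$ for some $(n_1,\dots,n_M)\in\{0,\dots,T\}^M$. For each fixed tuple, $x_t\mathbf 1\{t\le n_{m_t}\}$ is $\mathcal F_t$-measurable. Apply Lemma A.1 to every tuple and every $V=\mu I$ with $\mu\in\mathcal M$, taking $u=2M\iota$. The failure probability is at most $|\mathcal M|(T+1)^Me^{-2M\iota}\le\delta/8$. By Lemma A.5,
$$\|y_j\|^2_{A_j^{-1}}\le4R^2(3l\iota+4M\iota)\le\gamma^2 .$$

*Case $\kappa\le1$.* Apply Lemma A.1 to the full sequence of rounds, for every $V=\mu I$ with $\mu\in\mathcal M$, taking $u=\iota$. Suppose exchange $j$ occurs in round $t$. Summing Lemma A.6 over the open blocks gives
$$\operatorname{tr}\big(A_j^{-1}(X_t^\top X_t-G_j)\big)\le2 .$$
With Lemma A.5, this implies $\mu_jI+X_t^\top X_t\preceq6A_j$ and $\Psi(\mu_jI,X_t^\top X_t)\le3l\iota+2$. Therefore
$$\Big\|\sum_{s\le t}\eta_sx_s\Big\|^2_{A_j^{-1}}\le6R^2(3l\iota+2+2\iota)\le36R^2l\iota .$$
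The vector $y_j$ equals this sum minus the noise sums of the $M$ open blocks. Every agent has $W=A\preceq A_j$. By (6), those sums have total $A_j^{-1}$-norm at most $3R\sqrt{M\kappa\iota}$, which proves (7).

*Case $\kappa\le1$, oblivious environment, $\gamma=6R\sqrt{l\iota}$.* Here $w=0$. The arms and the last round of a block are thus determined by the agent's state at its start, and do not depend on rewards inside the block.

By induction, the variables $\omega_t$ in blocks $1,\dots,j$ determine the starting state of every agent's current block. They therefore determine which of these blocks ends first, if any does, together with its rounds and arms. This is block $j+1$.

Now reveal the $\omega_t$ block by block, in the order of exchanges. The next index and its arm are functions of the variables already revealed. By independence, the next noise value is conditionally $R$-sub-Gaussian. Apply Lemma A.1 to this reordered sequence, padded with zeros, for every $\mu\in\mathcal M$ with $u=\iota$. Lemma A.5 gives
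$$\|y_j\|^2_{A_j^{-1}}\le4R^2(3l\iota+2\iota)\le\gamma^2 .$$

**Step 3: the server's estimate.** We prove by induction that
$$\|\hat\theta_j-\theta^*\|_{A_j}\le\beta(\mu_j). \tag{8}$$
For $j=0$, the left side is at most $S\sqrt\lambda$. Let $j\ge1$, and let $i\le j$ be the latest exchange of agent $m$. By (2), Lemma A.2(3) and the induction hypothesis at $p(i)<j$,
$$\|F_m(\vartheta_m-\theta^*)\|_{A_j^{-1}}\le\frac{\|\hat\theta_{p(i)}-\theta^*\|_{A_{p(i)}}}{2M}\le\frac{\beta(\mu_j)}{2M}. \tag{9}$$
Put $V=A_j+F_0$. Since $V\hat\theta_j=b_j$, identity (4) gives
$$V(\hat\theta_j-\theta^*)=y_j+(E_j-\mu_jI)\theta^*+\sum_{m=1}^MF_m(\theta^*-\vartheta_m).$$
Because $V\succeq A_j$, we have $\|z\|_{A_j}\le\|Vz\|_{V^{-1}}\le\|Vz\|_{A_j^{-1}}$ for all $z$. Using (7), (3) and (9) for the three terms,
$$\|\hat\theta_j-\theta^*\|_{A_j}\le\gamma+S\sqrt{\mu_j}+\tfrac12\beta(\mu_j)=\beta(\mu_j).$$

**Step 4: the agent's estimate.** If $w=0$, the lemma follows from (8). If $w=M$, then (5) gives
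$$W_t(\tilde\theta_t-\theta^*)=A(\hat\theta-\theta^*)+MF(\vartheta-\theta^*)+ME\theta^*+My .$$
Take $W_t^{-1}$-norms and use $W_t\succeq A$. By (8), (9), (5) and (6), the four terms are at most $\beta(\mu)$, $\beta(\mu)/2$, $S\sqrt\mu$ and $\gamma$. Their sum is $2\beta(\mu)$. ∎

### A.6 Proof of Theorem 5.1

Section A.4 established the communication and computation bounds. On the event of Lemma 4.1, optimism bounds the regret in round $t$ by $4\beta(\mu)\|x_t\|_{W_t^{-1}}$. It is also at most $2LS$.

A round with $M\|x_t\|^2_{W_t^{-1}}>1$ has $c_t>\ln2$. By Lemma A.8, there are at most $106JMl\iota$ such rounds. They contribute at most $212LS\,JMl\iota$.

In every other round, $M\|x_t\|^2_{W_t^{-1}}\le c_t/\ln2$. The squared widths of these rounds therefore sum to at most $106Jl\iota$. By Cauchy–Schwarz and Lemma A.4, these rounds contribute at most
$$8\Big(\gamma+S\sqrt{\lambda(1+2\varepsilon_l)}\Big)\sqrt{106Jl\iota T}.$$
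Since $8\sqrt{106}<83$, the theorem follows. ∎

### A.7 Proof of Theorem 5.2

We choose $\theta^*$ at random and bound the average regret, so some fixed parameter attains the bound. Any rounds left after the construction have $D_t=\{0\}$. Symbols introduced here are local to this section.

**Part (a).** Set
$$P=\lceil8N/M\rceil\le k,\qquad n=\lfloor k/P\rfloor,\qquad h=\lfloor T/(MP)\rfloor,\qquad\Delta=\sqrt{n/(4h)} .$$
Then $Pn\ge k/2$ and $h\ge T/(16(N+M))\ge k^2$.

There are $P$ phases, each with its own $n$ coordinates. On these coordinates $\theta^*$ has independent uniform values in $\{\pm\Delta\}$, and elsewhere it is zero. Thus $\|\theta^*\|_2^2\le k^2/(4h)\le1$. In each phase, the agents take turns playing $h$ consecutive rounds on the cube $\{\pm n^{-1/2}\}^n$ in that phase's coordinates. The noise is standard Gaussian.

At the start of its turn, an agent's state is independent of the signs for that phase. Consider a solitary learner that copies the agent until its first exchange in the turn and then plays a fixed arm. We apply the standard hypercube argument [2, Chapter 24] to this learner.

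Flipping one sign changes the law of its observations by KL divergence at most $2h\Delta^2/n=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Each coordinate of each arm therefore has the wrong sign with probability at least $1/4$, at a cost of $2\Delta/\sqrt n$. The solitary learner has expected regret at least $h\Delta\sqrt n/2$.

The regret in a turn is at most $2h\Delta\sqrt n$. If the agent communicates during its turn with probability $\pi$, its expected regret is thus at least $h\Delta\sqrt n(1/2-2\pi)$. The values of $\pi$ over all $MP$ turns sum to at most $N\le MP/8$. Hence
$$\mathbb E\,\mathrm{Regret}(T)\ge\frac{MP\,h\Delta\sqrt n}{4}=\frac{MPn\sqrt h}{8}\ge\frac{kM}{64}\sqrt{\frac{T}{N+M}} .$$

**Part (b).** By part (a), we may assume $N>Mk/8$. Set
$$Q=\lceil64N/k\rceil,\qquad h=\lfloor T/(kQ)\rfloor,\qquad\Delta=\frac{M}{16Q\sqrt h}.$$
Then $Q>8M$, $64N\le kQ\le72N$ and $h\ge T/(144N)\ge M^2+k^2$. Let $\theta^*=\Delta\sum_{i\le k}s_ie_i$ with independent uniform signs $s_i$. We have $\Delta\le1/128$ and $\|\theta^*\|_2\le1$.

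*The environment.* There are $k$ phases. In phase $i$, the decision set is $\{\pm e_i\}$ and the reward is $\langle x_t,e_i\rangle\xi_t$, where $\xi_t\in\{\pm1\}$ is a fresh variable with mean $s_i\Delta$. These binary rewards satisfy Assumption 3.1 with $R=1$.

All agents are available at the start of a phase. The environment always runs the available agent of smallest index. Call this agent *critical* if at least one value of the next $\xi_t$ would make it communicate at the end of that round. The environment can test this because the algorithm is deterministic.

The phase ends after $Q$ steps, or earlier if no agent is available. There are two kinds of step.

- If the agent is critical, it plays one round. This is an *exposed* step.
- Otherwise it plays until it becomes critical or has played $h$ rounds. This is a *silent* step, and it contains no exchange. Let $z$ be the resulting string of values $\xi_t$, and let $\mathsf P_s$ be the law of this stopped string under sign $s$. With probability $\min\{1,\mathsf P_{-s_i}(z)/\mathsf P_{s_i}(z)\}$, the step is *kept*. Otherwise the agent is suspended until the next phase.

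The construction uses at most $kQh\le T$ rounds.

*Few agents are suspended.* Under either sign, a silent step causes a suspension with probability $\mathrm{TV}(\mathsf P_+,\mathsf P_-)$. One observation has KL divergence $\Delta\ln\frac{1+\Delta}{1-\Delta}\le4\Delta^2$. By data processing and Pinsker's inequality,
$$\mathrm{TV}(\mathsf P_+,\mathsf P_-)\le2\Delta\sqrt h=\frac{M}{8Q}.$$
By Markov's inequality, all $M$ agents are suspended in a phase with probability at most $1/8$.

*Coupling the two signs.* Condition on the history before phase $i$, which is independent of $s_i$. We couple the runs with $s_i=+1$ and $s_i=-1$ step by step. The invariant is that the same agents are available, and that they and the server have the same states in both runs.

In a silent step, the probability of producing and keeping a string $z$ is $\min\{\mathsf P_+(z),\mathsf P_-(z)\}$ under both signs. So we can make both runs keep the same string, or make both suspend the agent. Either outcome preserves the invariant, because the step sends no message and there is no shared clock.

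In an exposed step, we make the observations agree with probability $1-\Delta$. After a disagreement, the runs continue independently. The probability of any disagreement is at most $Q\Delta=M/(16\sqrt h)\le1/16$.

Let $\mathcal E$ be the event that no disagreement occurs and fewer than $M$ agents are suspended. Then $\Pr(\mathcal E)\ge3/4$.

*Counting steps.* On $\mathcal E$, both runs have $Q$ steps. Let $n_{\rm full}$ count the kept steps of length $h$, and let $n_{\rm exp}$ count the exposed steps. A kept step shorter than $h$ is either the last step or is followed by an exposed step. There are at most $M-1$ suspensions. Therefore, on $\mathcal E$,
$$n_{\rm full}\ge Q-M-2n_{\rm exp}.$$
Each exposed step causes an exchange with conditional probability at least $(1-\Delta)/2\ge1/4$. If $N_i$ is the number of exchanges in phase $i$, then $\mathbb E\,n_{\rm exp}\le4\,\mathbb E N_i$ under either sign. Averaging over the sign and the earlier history,
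$$\mathbb E[n_{\rm full}\mathbf 1_{\mathcal E}]\ge\tfrac34Q-M-8\,\mathbb EN_i .$$

On $\mathcal E$, the two runs play the same arm in every round of a kept step. That arm has regret $2\Delta$ in exactly one of them. The average regret in phase $i$ is thus at least $h\Delta\,\mathbb E[n_{\rm full}\mathbf 1_{\mathcal E}]$.

Finally, sum over phases and use $\sum_i\mathbb EN_i\le N$, $kM<8N$ and $kQ\ge64N$:
$$\mathbb E\,\mathrm{Regret}(T)\ge h\Delta\Big(\frac34kQ-kM-8N\Big)\ge\frac{h\Delta kQ}{2}=\frac{kM\sqrt h}{32}\ge\frac{kM}{384}\sqrt{\frac TN}.$$
This proves part (b). ∎
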